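# Moments of a Single Return Detect Partial Observability at Any Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can test whether it needs memory by comparing Monte Carlo and temporal-difference predictions of the same quantity. Koepernik et al. proved that this comparison exposes every violation of the Markov property, provided that episodes have bounded length and one ranges over all features and all observation-dependent discounts. We show that their theorem is false without the length bound, and replace it with one that needs neither proviso. Our test compares the moments of one explicit return, whose discount factors are random and independent of the observations. For any two distinct TD($\lambda$) estimators and any horizon, these moments agree exactly when the observations are Markov. With $|\mathcal S|$ hidden states and $|\Omega|$ observations, the first $O(|\Omega||\mathcal S|^2)$ moments suffice, simultaneously for all POMDPs of that size. Up to a constant factor, no fixed family of value functions can be smaller.

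## 1 Introduction

An agent with incomplete observations has to decide what to remember. A useful guide is a quantity that can be learned from experience and that vanishes exactly when the agent's representation is Markov.

Allen et al. (2024) proposed the $\lambda$-discrepancy, the gap between two TD($\lambda$) value functions. Koepernik et al. (2025) extended it to the *general value discrepancy* (GVD), which allows arbitrary features and observation-dependent discounts. Their main theorem says that all GVDs vanish if and only if the observations are Markov.

That theorem has two limitations. First, it assumes a deterministic bound on the episode length, which excludes continuing tasks and geometric termination. Second, it quantifies over infinitely many tests. An agent uses finitely many, and it trains its memory against them, so training may find a memory that passes those tests without being Markov.

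We remove both limitations.

(1) We give a POMDP with geometric episode lengths whose observations are not Markov, although every GVD vanishes (Theorem 2).

(2) We introduce the *moment discrepancy* and prove that it vanishes exactly when the observations are Markov, for any horizon and any $\lambda_0\ne\lambda_1$. One test, fixed in advance and consisting of $O(|\Omega||\mathcal S|^2)$ value functions, works for every POMDP of the given size (Theorem 4).

(3) We prove that this number of value functions is optimal up to a constant factor (Theorem 5).

## 2 Background

We consider a POMDP with a finite or countable state space $\mathcal S$, finite action and observation spaces $\mathcal A$ and $\Omega$, transition function $T$, observation function $\Phi$, and initial distribution $p_0$. Rewards play no role. If an episode ends, we pad it with an absorbing state that alone emits the symbol $\bot\in\Omega$, so all trajectories are infinite. We write $\|\Phi\|_0$ for the number of pairs with $\Phi(\omega\mid s)>0$. Thus $|\mathcal S|\le\|\Phi\|_0\le|\Omega||\mathcal S|$.

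Fix a policy $\pi\colon\Omega\to\Delta\mathcal A$, and discard states and observations that never occur. The state underlying an observation $\omega\neq\bot$ in the agent's data has distribution

$$W(s\mid\omega)\;\propto\;\sum_{t\ge0}\beta^t\,\mathbb P(s_t=s,\ \omega_t=\omega),\tag{1}$$

where $\beta\in(0,1]$ makes the total weight finite. We let $W(\cdot\mid\bot)$ be the point mass at the padding state. The choice $\beta=1$ gives visit counts for episodes of finite expected length. For a continuing task with stationary $p_0$, any $\beta<1$ gives the stationary weighting.

For $\lambda\in[0,1]$, define a law $P_\lambda(\cdot\mid\omega)$ on trajectories $(\omega^{(0)}=\omega,\omega^{(1)},\dots)$ as follows. Start in a state drawn from $W(\cdot\mid\omega)$ and follow $\pi$. After each new observation $\omega'$, with probability $1-\lambda$, replace the state by a fresh draw from $W(\cdot\mid\omega')$. This is the mixture behind the TD($\lambda$) fixed point of Allen et al. (2024). Its endpoints are the true law $P_{\rm MC}=P_1$ and the law $P_{\rm TD}=P_0$ of the effective MDP.

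**Lemma 1.** *(i) For any kernel $W$ and any $\lambda_0\ne\lambda_1$, we have $P_{\lambda_0}=P_{\lambda_1}$ if and only if $P_{\rm MC}=P_{\rm TD}$.*

*(ii) For $W$ as in (1), this holds if and only if the observation sequence started from $p_0$ is a time-homogeneous Markov chain.*

Proofs omitted from the main text are in Appendix A.

## 3 Moment Discrepancies

For $f\colon\Omega\to\mathbb R$ and $\gamma\colon\Omega\to(0,1)$, the GVD $\Lambda_{f,\gamma}$ compares the expectations under $P_{\rm MC}$ and $P_{\rm TD}$ of

$$F_{f,\gamma}=\sum_{t\ge0}\gamma(\omega^{(0)})\cdots\gamma(\omega^{(t-1)})f(\omega^{(t)}).\tag{2}$$

Theorem 6 of Koepernik et al. (2025) states that, in a finite POMDP with bounded episode length, $\Lambda_{f,\gamma}=0$ for all $f,\gamma$ if and only if $P_{\rm MC}=P_{\rm TD}$.

**Where observation-dependent discounting fails.** A product of scalar discounts ignores the order of the observations. Under a length bound this does no harm, because a Markov chain of bounded length cannot revisit an observation. Without the bound, order matters.

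> **Example 1** (Order Check). The agent sees one of two equally likely cues $\sigma=\pm1$, followed by coin flips $x_1,x_2,\ldots\in\{\pm1\}$. Cues and flips are distinct observations. The flips are fair and independent, except that $x_3=\sigma x_1$ whenever $x_1\neq x_2$. After each observation, the episode ends with probability $1/2$.

**Theorem 2** (GVD is incomplete). *In Example 1, $P_{\rm MC}\neq P_{\rm TD}$, but $\Lambda_{f,\gamma}=0$ for all $f$ and $\gamma$.*

**Random discounting.** Fix $\theta>0$. Draw $\gamma_0,\gamma_1,\dots$ independently from the density $\theta\gamma^{\theta-1}$ on $(0,1)$, independently of the trajectory, and define the return

$$G=\sum_{t\ge0}\gamma_0\cdots\gamma_{t-1}(1-\gamma_t)\,r_t.\tag{3}$$

In the basic version, $r_t=f(\omega^{(t)})$ for a feature $f$. The mean of $G$ is then a normalized value function with constant discount $\theta/(\theta+1)$.

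To allow discounts close to one in our uniform guarantee, we also let the agent subsample the feature. Independently at each step, $r_t=f(\omega^{(t)})$ with probability $\kappa\in(0,1]$, and otherwise $r_t=-L$ for a constant $L>0$. The basic version is $\kappa=1$, where $L$ is irrelevant.

**Learning the moments.** Put $d_k=\theta(\theta+1)\cdots(\theta+k-1)/k!$, with $d_0=1$. A beta integral gives

$$\binom ki\,\mathbb E\big[\gamma_0^i(1-\gamma_0)^{k-i}\big]=\frac{\theta}{\theta+k}\,\frac{d_i}{d_k}.\tag{4}$$

We have $G=(1-\gamma_0)r_0+\gamma_0G'$, where $G'$ is the return from the next step. The moments of orders $0,\dots,K$ therefore obey a linear Bellman recursion with the lower triangular matrix

$$\Gamma(\omega)_{ki}=\frac{\theta}{\theta+k}\,\frac{d_i}{d_k}\Big(\kappa f(\omega)^{k-i}+(1-\kappa)(-L)^{k-i}\Big),\qquad 0\le i\le k\le K.$$

The $k$th moment is thus a value function with constant discount $\theta/(\theta+k)$, whose pseudo-reward is built from the lower moments. The agent never needs to sample the extra randomness.

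A function $V\colon\Omega\to\mathbb R^{K+1}$ is a TD($\lambda$) fixed point if it averages a bounded expected $\lambda$-return $U$:

$$V(\omega)=\sum_sW(s\mid\omega)U(s,\omega),\qquad U(s,\omega)=\Gamma(\omega)\,\mathbb E\big[(1-\lambda)V(\omega')+\lambda U(s',\omega')\mid s,\omega\big],\tag{5}$$

with zeroth coordinates $U_0=V_0=1$.

**Lemma 3** (TD($\lambda$)). *The unique fixed point is $V^\lambda_k(\omega)=\mathbb E_\lambda[G^k\mid\omega]$.*

*Proof.* Conditioning on the first step shows that $U_k(s,\omega)=\mathbb E_\lambda[G^k\mid s,\omega]$ solves (5). Suppose two solutions agree in all coordinates below $k\geq 1$. The supremum of the difference of their $U_k$ is then at most $\theta/(\theta+k)$ times itself, so it is zero. □

We define the *moment discrepancy* by

$$\Lambda_K=\Big(\sum_{k=1}^K\big\|V_k^{\lambda_0}-V_k^{\lambda_1}\big\|_2^2\Big)^{1/2}.$$

In Example 1, the second moment already detects the dependence that every GVD misses (Appendix A.2). Our main result covers every POMDP.

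**Theorem 4** (Moment discrepancy). *Let $f\colon\Omega\to\mathbb R$ be injective. There is $\varepsilon_f\in(0,\frac12)$, depending only on $f$, with the following property. Suppose that*

$$\theta\kappa\le\varepsilon_f\qquad\text{and}\qquad\kappa L\ge1/\varepsilon_f.\tag{6}$$

*Then, for every POMDP with observations in $\Omega$, every policy, every kernel $W$, and all $\lambda_0\ne\lambda_1$ in $[0,1]$:*

*(i) $P_{\rm MC}=P_{\rm TD}$ if and only if $\Lambda_K=0$ for all $K$.*

*(ii) If $\mathcal S$ is finite and $K\ge4|\mathcal S|\,(2\|\Phi\|_0+\theta)$, then $P_{\rm MC}=P_{\rm TD}$ if and only if $\Lambda_K=0$.*

*If $f$ numbers the observations $1,\dots,|\Omega|$, one can take $\varepsilon_f=(6|\Omega|)^{-4}$.*

Condition (6) can be met for every $\theta>0$, and hence for every mean discount in $(0,1)$. There is no exceptional set of POMDPs or policies. For fixed $\theta$, the number of moments is $O(|\Omega||\mathcal S|^2)$. It falls to $O(|\mathcal S|^2)$ when the observation is a function of the state.

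**How many value functions are needed?** The next bound applies to arbitrary functions of the trajectory, whether or not they satisfy a Bellman equation.

**Theorem 5** (Lower bound). *Let $n\ge8$ be a power of two, let $m\ge2$ be even, and let $|\Omega|=m+3$. Fix any $K<mn^2/128$ bounded measurable functions $F_1,\dots,F_K$ of the observation trajectory. There are a POMDP with at most $n$ states and a policy such that $P_{\rm MC}\ne P_{\rm TD}$, but $\mathbb E_\lambda[F_k\mid\omega]$ is independent of $\lambda$ for all $k$ and $\omega$.*

The smallest test that works for all POMDPs of a given size therefore has $\Theta(|\Omega||\mathcal S|^2)$ value functions.

**Generic parameters.** If the POMDP is fixed before the test is drawn, no subsampling is needed at any discount. The number of moments can also be made independent of $|\Omega|$.

**Corollary 6.** *Let $\kappa=1$ and $\lambda_0\ne\lambda_1$. Fix a finite POMDP and a policy with $P_{\rm MC}\ne P_{\rm TD}$.*

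*(i) If $f$ is injective and $K\ge12|\mathcal S|\|\Phi\|_0$, then $\Lambda_K>0$ for all but finitely many $\theta>0$.*

*(ii) If $K\ge16|\mathcal S|^3$, then $\Lambda_K>0$ for almost every $(f,\theta)$.*

## 4 Memory Learning with Moment Discrepancies

Theorem 4 is uniform over POMDPs, so it remains valid when a memory is optimized against the test. Consider a finite POMDP and a finite memory set $\mathcal M$, and write $\tilde\omega_t$ for the memory-augmented observation. Treat the pair $(\tilde\omega_t,a_t)$ as the observation, keeping a single padding symbol. Fix an injective feature of these observations, parameters satisfying (6), $\lambda_0\neq\lambda_1$, and

$$K\ge4|\mathcal S||\mathcal M|\,\big(2\|\Phi\|_0|\mathcal M||\mathcal A|+\theta\big).$$

**Corollary 7** (No spurious zeros). *Let $W$ be as in (1). For every memory update and every policy with full support, $\Lambda_K=0$ if and only if there is a kernel $p$ with*

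$$\mathbb P(\tilde\omega_{t+1}\mid\tilde\omega_0,a_0,\dots,\tilde\omega_t,a_t)=p(\tilde\omega_{t+1}\mid\tilde\omega_t,a_t)\tag{7}$$

*for every history that is possible under some policy.*

*Proof.* The augmented process has at most $|\mathcal S||\mathcal M|$ states and at most $\|\Phi\|_0|\mathcal M||\mathcal A|$ possible state-observation pairs. Its transitions depend on the observation, which the proofs of Theorem 4 and Lemma 1 allow (Appendix A.1). By those results, $\Lambda_K=0$ exactly when $(\tilde\omega_t,a_t)$ is a homogeneous Markov chain. Since $a_{t+1}\sim\pi(\cdot\mid\tilde\omega_{t+1})$, this is equivalent to (7) for the histories possible under $\pi$. The left side of (7) does not depend on the policy, and full support makes every feasible history possible under $\pi$. □

Data from one exploratory policy can thus certify that a memory resolves partial observability for all policies. The guarantee is also stable.

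**Corollary 8** (Stability). *Fix $n$, $D$, a test as in Theorem 4, and $K\ge4n(2n|\Omega|+\theta)$. There are $C,\alpha>0$ such that, for every POMDP with at most $n$ states, every policy, and every $\omega$, the laws of $\omega^{(1:D)}$ under $P_{\rm MC}(\cdot\mid\omega)$ and $P_{\rm TD}(\cdot\mid\omega)$ are within total variation distance $C\Lambda_K^\alpha$.*

*Proof.* There are finitely many choices for the number of states and the set of occurring observations, so we may fix both. The parameters $(T,\Phi,\pi,W)$ then range over a compact semialgebraic set. Both $\Lambda_K$ and the largest of the total variation distances are continuous semialgebraic functions on it. By Theorem 4, the second vanishes wherever the first does. The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) states that, under these conditions, some positive integer power of the second is at most a constant times the first. □

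## 5 Related Work

**Detecting Partial Observability.** The closest work is Koepernik et al. (2025), whose comparison of $P_{\rm MC}$ with $P_{\rm TD}$ we adopt. They analyze $(\lambda_0,\lambda_1)=(0,1)$ and leave other pairs open. Example 1 is a variant of the parity check of Allen et al. (2024). Shi et al. (2020) give a statistical test of the Markov property that does not use value functions.

**Moments and Random Averages.** Bellman equations for moments of the return go back to Sobel (1982); see also Rowland et al. (2019). The weights in (3) are the stick-breaking weights of Sethuraman (1994). For independent, identically distributed observations, the transform $\mathbb E(x-G)^{-\theta}$ used in our proof is given by the identity of Cifarelli & Regazzoni (1990). Dietz et al. (2019) study the same weights along a Markov chain and compute moments.

**Identity Testing.** Equality of two hidden Markov laws can be checked on words of linear length (Paz, 1971), but there are exponentially many such words. Fixed tests of polynomial size were found recently for noncommutative formulas (OpenAI, 2026) and branching programs (Bhardwaj et al., 2026), using iterated integrals and Wronskians. Lu (2026) also treats linear representations with cycles, and needs no stochasticity assumption. Applied here, Lu's results would give $O(|\Omega|^2|\mathcal S|^2)$ fixed test functions, or test matrices of order $O(|\Omega|^{3/2}|\mathcal S|^2)$. Our test has $O(|\mathcal S|\|\Phi\|_0)$ scalar value functions and meets the lower bound.

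**Linear Differential Equations.** The identity tests above suggested our use of Wronskians, and Lemma 12 is a multiplicity estimate of the classical kind (Bertrand & Beukers, 1985). Lemma 11 adapts Lappo-Danilevsky's (1953) idea of recovering small residues from monodromy. We prove both lemmas in the forms we need.

## 6 Conclusion

Observation-dependent discounting can miss partial observability once episodes have unbounded length. The moments of one randomly discounted return always detect it, and they use the optimal number of value functions up to a constant. Our results concern exact fixed points. High moments may carry a weak signal, and we prove no sample complexity bounds. We also leave open whether polynomially many moments suffice with a deterministic discount.

## Appendix A. Proof Details

### A.1 Setup

Define

$$B_\omega(s,s')=\sum_a\pi(a\mid\omega)T(s'\mid s,a),\qquad b_\omega=W(\cdot\mid\omega)B_\omega,$$

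$$A^\lambda_\omega(s,s')=\Phi(\omega\mid s)\big(\lambda B_\omega(s,s')+(1-\lambda)b_\omega(s')\big).$$

We use only that each $B_\omega$ is stochastic, so transitions may also depend on the observation directly. The matrix $\sum_\omega A_\omega^\lambda$ is stochastic. For a word $w=w_0\cdots w_t$, put

$$P_\lambda(w):=P_\lambda(\omega^{(1:t)}=w_{1:t}\mid w_0)=b_{w_0}A^\lambda_{w_1}\cdots A^\lambda_{w_t}\mathbf 1.\tag{8}$$

A set $J\subseteq\{1,\dots,t-1\}$ cuts $w$ into pieces, with consecutive pieces sharing the letter at the cut. Conditioning on the set of resampling times gives, for $t\ge1$,

$$P_\lambda(w)=\sum_J\lambda^{t-1-|J|}(1-\lambda)^{|J|}\prod_{\text{pieces }v}P_1(v).\tag{9}$$

In particular, $P_0(w)=\prod_iP_1(w_{i-1}w_i)$, so $P_0$ is multiplicative over pieces.

*Proof of Lemma 1.* (i) If $P_1=P_0$, then (9) gives $P_\lambda=P_0$ for all $\lambda$. Otherwise, take a shortest word $w_0\cdots w_t$ on which $P_1$ and $P_0$ differ. Then $t\ge2$, and every product in (9) with $J\ne\emptyset$ equals $P_0(w)$. Hence

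$$P_\lambda(w)-P_0(w)=\lambda^{t-1}\big(P_1(w)-P_0(w)\big),$$

which is injective in $\lambda$.

(ii) Words starting with $\bot$ are trivial. For the others, let $\nu(w)=\sum_\tau\beta^\tau\,\mathbb P(\omega_{\tau:\tau+t}=w)$. By (1), and by shifting the sum,

$$\nu(w)=\nu(w_0)P_1(w),\qquad\mathbb P(\omega_{0:t}=w)=\nu(w)-\beta\sum_{x\ne\bot}\nu(xw).\tag{10}$$

If the observations form a homogeneous Markov chain, the first identity shows that $P_1$ is multiplicative, so $P_1=P_0$. Conversely, if $P_1=P_0$, then $\nu(xw)=\nu(xw_0)P_0(w)$. The second identity then gives $\mathbb P(\omega_{0:t}=w)=\mathbb P(\omega_0=w_0)P_0(w)$. □

### A.2 Proof of Theorems 2 and 5

Both proofs plant a dependence in a sequence of independent letters. Let $X$ be a finite alphabet and $D\ge2$. Let $h\colon X^D\to[-1,1]$ average to zero over its last argument, for all values of the other arguments.

The *planted process* shows a cue $\sigma=\pm1$ and then letters $x_1,x_2,\dots$. Their joint density with respect to the independent uniform law is $1+\sigma h(x_{1:D})$. After each observation, the episode independently ends with probability $1/2$. Write $Q$ for the Markov law obtained when $h=0$. On trajectories that end before $x_D$ is shown, set $h=0$.

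**Lemma 9.** *In any POMDP producing the planted process, with $W$ as in (1), we have $P_\lambda(\cdot\mid x)=Q(\cdot\mid x)$ for every letter $x$. The law $P_\lambda(\cdot\mid\sigma)$ has density $1+\lambda^{D-1}\sigma h$ with respect to $Q(\cdot\mid\sigma)$.*

*Proof.* After averaging over $\sigma$, the letters are independent and uniform. By (10), $P_1=Q$ on words that start with a letter. Cues occur only at time zero. On a word starting with $\sigma$, we therefore have $P_1=(1+\sigma h)Q$ if it has at least $D$ transitions. On shorter words $P_1=Q$, because $h$ averages to zero over $x_D$. In (9), the factor $1+\sigma h$ thus survives exactly when $J$ avoids $\{1,\dots,D-1\}$, an event of probability $\lambda^{D-1}$. □

*Proof of Theorem 2.* Example 1 is the planted process with $h=(x_1-x_2)x_3/2$. A finite POMDP produces it by storing the cue, the first three flips, and the current flip. By Lemma 9, $P_{\rm MC}\ne P_{\rm TD}$, and it remains to show that $\mathbb E_Q[hF_{f,\gamma}\mid\sigma]=0$.

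Condition on the episode length, which we may assume is long enough to show $x_3$. The terms of (2) with $t\le2$ do not involve $x_3$, while $h$ is odd in $x_3$. The terms with $t\ge3$ are symmetric in $x_1,x_2$, while $h$ is antisymmetric. Every term therefore contributes zero, and the series converges uniformly. □

For comparison, take $\kappa=1$, write $g_k=\mathbb E\gamma_0^k=\theta/(\theta+k)$, and let $2\delta$ be the difference between the values of $f$ on the two coin faces. Only the monomials $x_1x_3$ and $x_2x_3$ in $G^2$ correlate with $h$. This gives

$$V_2^1(\sigma)-V_2^0(\sigma)=\tfrac18\,\sigma\delta^2g_2(1-g_1)(g_1-g_2)^2,$$

which is nonzero for every $\theta$ whenever $\delta\ne0$.

*Proof of Theorem 5.* Write $n=2^{q+3}$ and $D=2q+2$. Let $\Omega$ consist of two cues, $\bot$, and $m$ letters. Give half of the letters the sign $+1$ and the others the sign $-1$. For an array $C$ with entries in $[-1,1]$, let

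$$h(x_{1:D})=C(y,x_{q+1},z_{1:q})\,z_{q+1},$$

where $y$ lists the signs of $x_1,\dots,x_q$ and $z$ lists the signs of $x_{q+2},\dots,x_D$.

The conditions $\mathbb E_Q[hF_k\mid\sigma]=0$, for $k\le K$ and $\sigma=\pm1$, are $2K$ homogeneous linear equations in $C$. There are $4^qm=mn^2/64>2K$ unknowns. Choose a nonzero solution and scale it into $[-1,1]$. By Lemma 9, the planted process has the required properties.

It remains to produce this process with $n$ states. Let the policy copy the observation as its action, so that transitions can read it. Use the following states.

- Two equally likely initial states emit the cues. The one emitting $\sigma$ moves to $(\sigma,\emptyset)$.
- A state $(\sigma,y)$, with $y$ a sign string of length at most $q$, emits a uniform letter $x$. If $|y|<q$, it appends the sign of $x$ to $y$. If $|y|=q$, it moves to $z\in\{\pm1\}^{q+1}$ with probability $2^{-q-1}\big(1+\sigma C(y,x,z_{1:q})z_{q+1}\big)$.
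- A nonempty sign string $z$ of length at most $q+1$ emits a uniform letter of sign $z_1$ and then deletes $z_1$. The empty string emits a uniform letter and stays in place.
- Every transition is replaced, with probability $1/2$, by a move to the padding state.

The number of states is $2+2(2^{q+1}-1)+(2^{q+2}-1)+1=n$. □

### A.3 Proof of Theorem 4

The proof has three steps. We first collect the moments into a function that solves a linear differential equation. Continuing that function around the singular points shows that the moments determine the law of the trajectory. Counting the zeros of a Wronskian then bounds the number of moments needed.

We work in a slightly more general setting. Let $I$ be a finite or countable set, and let $A_1,\dots,A_m$ be nonnegative $I\times I$ matrices whose sum $\bar A$ is stochastic. From state $s$, the process emits letter $j$ and moves to $s'$ with probability $A_j(s,s')$. The letters have distinct real feature values $\xi_1,\dots,\xi_m$. Define $G$ by (3), and let $M_k(s)=\mathbb E_s[G^k]$.

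Matrices act on complex $\ell^\infty(I)$ with the operator norm, so $\|A_j\|\le1$. For a word $w$, let $A_w$ be the corresponding product. Throughout, $u\in\ell^1(I)$ is a row vector.

**The constant $\varepsilon_f$.** Choose a real base point $x_0>\max_j\xi_j$. For each $j$, choose a piecewise smooth loop $\mathcal C_j$ at $x_0$ that avoids all the $\xi_i$, with winding number one around $\xi_j$ and zero around the others. Let the disc $|x|\le\varrho$ contain all these loops and points. Put

$$\ell=2\max_j\sum_{i=1}^m\int_{\mathcal C_j}\frac{|dx|}{|x-\xi_i|}\;\ge\;4\pi,\qquad\varepsilon_f=\min\Big\{\frac1{\ell^2},\frac1{4\varrho}\Big\}.$$

Any smaller positive constant also works.

If $\xi_j=j$, take $x_0=m+1$. Let $\mathcal C_j$ go up to height $1/2$, left to $j+\mathrm i/2$, around the circle $|x-j|=1/2$, and back. It has length at most $7m$ and stays at distance at least $1/2$ from every $\xi_i$. So $\ell\le28m^2$, we may take $\varrho=m+2$, and $\varepsilon_f\ge(6m)^{-4}$.

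Assume (6) from now on, so that $L\ge\kappa L\ge4\varrho$. Put

$$\varepsilon=\theta\kappa,\qquad\xi_0=-L,\qquad R_0=\theta(1-\kappa)\bar A,\qquad R_j=\varepsilon A_j\quad(1\le j\le m).$$

Note that $\sum_{j=0}^mR_j=\theta\bar A$.

**Lemma 10.** *The series $Z(x)=\sum_{k\ge0}d_kM_k\,x^{-\theta-k}$ converges for $|x|>L$, satisfies $x^\theta Z(x)\to\mathbf 1$ as $x\to\infty$, and solves*

$$Y'(x)=-\sum_{j=0}^m\frac{R_j}{x-\xi_j}\,Y(x).\tag{11}$$

*Proof.* The first two claims hold because $M_0=\mathbf 1$, $\|M_k\|\le L^k$, and $d_k$ grows at most polynomially. Conditioning on the first step and using (4) gives

$$(\theta+k)\,d_kM_k=\sum_{j=0}^m\sum_{i=0}^k\xi_j^{k-i}R_j\,d_iM_i.\tag{12}$$

After expanding $(x-\xi_j)^{-1}=\sum_{l\ge0}\xi_j^lx^{-l-1}$, this is the equality of the coefficients of $x^{-\theta-k-1}$ in (11). □

**Lemma 11.** *If $uM_k=0$ for all $k\ge0$, then $uA_w\mathbf 1=0$ for every word $w$.*

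*Proof.* Write (11) as $Y'=-\varepsilon\sum_{i=1}^m\varphi_iA_iY$, where

$$\varphi_i(x)=\frac1{x-\xi_i}+\frac{1-\kappa}{\kappa(x+L)}.$$

On the disc $|x|\le\varrho$, the second term is holomorphic, with modulus at most $4/(3\kappa L)\le1/(3\varrho)\le1/|x-\xi_i|$. Hence

$$\int_{\mathcal C_j}\varphi_i\,dx=2\pi\mathrm i\,\delta_{ij},\qquad\sum_i\int_{\mathcal C_j}|\varphi_i|\,|dx|\le\ell.$$

For bounded operators $X=(X_1,\dots,X_m)$, let $\Pi_j(X)$ transport solutions of $Y'=-\varepsilon\sum_i\varphi_iX_iY$ once around $\mathcal C_j$. Picard iteration gives

$$\Pi_j(X)=\mathrm{Id}-2\pi\mathrm i\,\varepsilon X_j+H_j(X),\qquad H_j(X)=\sum_{|w|\ge2}(-\varepsilon)^{|w|}J_j(w)X_w.\tag{13}$$

The scalars $J_j(w)$ are iterated integrals of the $\varphi_i$, and they satisfy $\sum_{|w|=k}|J_j(w)|\le\ell^k/k!$.

Suppose that $\|X_i-A_i\|\le\eta\le1$ for all $i$. Telescoping gives $\|X_w-A_w\|\le k2^{k-1}\eta$ when $|w|=k$. Since $\varepsilon\ell^2\le1$ and $2\varepsilon\ell<1/2$,

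$$\|H_j(X)-H_j(A)\|\le\eta\,\varepsilon\ell\,(e^{2\varepsilon\ell}-1)\le3\varepsilon^2\ell^2\eta\le3\varepsilon\eta.\tag{14}$$

Let $\mathfrak B$ be the norm-closed unital algebra generated by $\Pi_1(A),\dots,\Pi_m(A)$. We claim that it contains every $A_j$. Set $X^{(0)}=0$ and

$$X_j^{(n+1)}=\frac{\mathrm{Id}-\Pi_j(A)+H_j(X^{(n)})}{2\pi\mathrm i\,\varepsilon}.$$

By induction these operators lie in $\mathfrak B$. By (13),

$$X_j^{(n+1)}-A_j=\frac{H_j(X^{(n)})-H_j(A)}{2\pi\mathrm i\,\varepsilon}.$$

Since $3/(2\pi)<1/2$, (14) gives $\|X_j^{(n)}-A_j\|\le2^{-n}$ by induction. This proves the claim.

Now continue $Z$ along the real axis to $x_0$. By hypothesis $uZ$ vanishes identically, and so does each of its analytic continuations. Continuing along successive loops gives

$$u\,\Pi_{j_1}(A)\cdots\Pi_{j_t}(A)\,Z(x_0)=0$$

for all $t\geq0$ and all $j_1,\dots,j_t$. Thus $u\,\mathfrak B\,Z(x_0)=0$. By the claim, $Z(x_0)$ lies in

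$$\mathcal N=\{v: uA_wv=0\text{ for every word }w\}.$$

This subspace is closed and invariant under every $A_j$, and hence under every $R_j$. Picard iteration along $[x_0,\infty)$ shows that $Z(x)\in\mathcal N$ for all $x\ge x_0$. Therefore $\mathbf 1=\lim x^\theta Z(x)$ lies in $\mathcal N$. □

**Lemma 12.** *Let $|I|=N<\infty$ and $\rho=\sum_{j=1}^m\operatorname{rank}A_j$. If $uM_k\neq0$ for some $k$, then the least such index $k_0$ satisfies*

$$k_0\le N(\rho+N+2\theta).$$

*Proof.* Let $\mathcal V$ be the space of germs $uY$ at $x_0$, where $Y$ ranges over the solutions of (11). Its dimension $r$ lies between $1$ and $N$. Choose a basis $g_1=uZ,g_2,\dots,g_r$, and let

$$\Delta=\det\big(g_i^{(l)}\big)_{0\le l<r,\ 1\le i\le r}.$$

This Wronskian is not identically zero, because the $g_i$ are holomorphic and linearly independent. Changing the basis multiplies it by a nonzero constant.

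Continuation along a loop acts on $\mathcal V$ by an invertible linear map, so it multiplies $\Delta$ by a nonzero constant. These constants form a character of the fundamental group of $\mathbb C\setminus\{\xi_0,\dots,\xi_m\}$. Hence there are $e_0,\dots,e_m\in\mathbb C$ such that

$$\Psi(x)=\Delta(x)\prod_{j=0}^m(x-\xi_j)^{-e_j}$$

is single-valued and holomorphic on that domain. Each $e_j$ may be shifted by an integer. We now bound $\Delta$ near each singular point, always on a fixed branch with bounded argument.

*Near $\xi_j$.* Put $t=x-\xi_j$. The coefficient matrix of (11) has norm at most $\|R_j\|/|t|+O(1)$. Grönwall's inequality along rays gives $Y=O(|t|^{-\|R_j\|})$ for every solution. Differentiating (11) then gives $Y^{(l)}=O(|t|^{-\|R_j\|-l})$. Since $\|R_0\|\le\theta$, near $\xi_0$ we obtain

$$\Delta=O(|t|^{-\beta_0}),\qquad\beta_0=N(N+\theta).$$

For $j\ge1$ we can do better, because $\|R_j\|<1/2$. Write (11) as $tY'=(-R_j+t\Theta(t))Y$, with $\Theta(t)=\sum_i\Theta_it^i$ holomorphic at zero. For any $Y_0\in\ker R_j$, the recursion

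$$(k+R_j)Y_k=\sum_{i<k}\Theta_{k-1-i}Y_i\qquad(k\ge1)$$

defines a power series solution $\sum_kY_kt^k$. It converges near zero: since $\|(k+R_j)^{-1}\|\le2/k$, it is majorized by the solution of $y'=2\big(\sum_i\|\Theta_i\|t^i\big)y$ with $y(0)=\|Y_0\|$.

The functions in $\mathcal V$ that are holomorphic at $\xi_j$ on the chosen branch thus form a subspace of codimension at most $\operatorname{rank}A_j$. In a basis adapted to this subspace, at most $\operatorname{rank}A_j$ columns of the Wronskian are unbounded, and their entries are $O(|t|^{-N})$. Therefore

$$\Delta=O(|t|^{-\beta_j}),\qquad\beta_j=N\operatorname{rank}A_j.$$

For each $j\ge0$, choose $e_j$ with $-\beta_j\le\operatorname{Re}e_j<1-\beta_j$. Then $\Psi=O(|t|^{-c})$ at each $\xi_j$ for some $c<1$. All its singularities are removable, so $\Psi$ is a nonzero entire function.

*Near infinity.* The coefficient matrix has norm at most $\theta/|x|+O(|x|^{-2})$. By Grönwall's inequality, every solution and each of its derivatives is $O(|x|^\theta)$. The series for $Z$ shows that $g_1$ and its derivatives are $O(|x|^{-k_0})$. Hence $\Delta=O(|x|^{N\theta-k_0})$, and

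$$\Psi=O\big(|x|^{N\theta-k_0+\sum_j\beta_j}\big).$$

By Liouville's theorem, this exponent cannot be negative. Thus $k_0\le N\theta+\sum_j\beta_j=N(\rho+N+2\theta)$. □

*Proof of Theorem 4.* If $P_{\rm MC}=P_{\rm TD}$, then $\Lambda_K=0$ for all $K$, by Lemmas 1(i) and 3.

For the converse, let $I$ consist of two copies of $\mathcal S$. Index the letters by observations $\omega'$, with

$$\xi_{\omega'}=f(\omega'),\qquad A_{\omega'}=\operatorname{diag}\big(A^{\lambda_0}_{\omega'},A^{\lambda_1}_{\omega'}\big).$$

Observations that never occur receive the zero matrix. Fix a starting observation $\omega$ and put $u=(b_\omega,-b_\omega)$. Conditioning on the first step gives

$$V_k^{\lambda_0}(\omega)-V_k^{\lambda_1}(\omega)=\sum_{i\le k}\Gamma(\omega)_{ki}\,uM_i.\tag{15}$$

The matrix $\Gamma(\omega)$ is triangular with nonzero diagonal, and $uM_0=0$. So $\Lambda_K=0$ implies $uM_k=0$ for all $k\le K$.

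In case (i), this gives $uM_k=0$ for all $k$. In case (ii), we have $N=2|\mathcal S|$, and counting nonzero rows gives $\rho\le2\|\Phi\|_0$. Therefore

$$N(\rho+N+2\theta)\le4|\mathcal S|\big(\|\Phi\|_0+|\mathcal S|+\theta\big)\le K,$$

and Lemma 12 again gives $uM_k=0$ for all $k$.

In both cases, Lemma 11 gives $uA_w\mathbf 1=0$ for every $w$. By (8), this says that $P_{\lambda_0}(\cdot\mid\omega)=P_{\lambda_1}(\cdot\mid\omega)$. Since $\omega$ was arbitrary, Lemma 1(i) gives $P_{\rm MC}=P_{\rm TD}$. □

### A.4 Proof of Corollary 6

For $k\ge1$ and $\theta>0$, the matrix $(\theta+k)\mathrm{Id}-\theta\bar A$ is invertible. The identities (12) and (15) do not require $f$ to be injective. They therefore show that $\Lambda_K^2$ is a rational function of $(f,\theta)$, defined for all $\theta>0$. In each part, it suffices to find one point where this function is nonzero. Since $\kappa=1$, we may take $L$ as large as (6) requires.

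(i) Take $\theta\le\varepsilon_f$. Then $4|\mathcal S|(2\|\Phi\|_0+\theta)\le12|\mathcal S|\|\Phi\|_0$, and Theorem 4 gives $\Lambda_K>0$.

(ii) Use the matrices from the proof of Theorem 4, with $N=2|\mathcal S|$. By Lemma 1(i), there are a starting observation and a word $w$ with $uA_w\mathbf 1\ne0$. The spaces $\operatorname{span}\{A_v\mathbf 1:|v|\le t\}$ start with dimension one and grow strictly until they stabilize. We may therefore take $|w|\le N-1$.

Let $f$ take distinct values on the distinct letters of $w$, and one further value on all remaining observations. Merge observations with equal values by adding their matrices. This leaves $A_w$ unchanged and leaves at most $N$ letters, so $\rho\le N^2$. For sufficiently small $\theta$, Lemmas 11 and 12 give $uM_k\ne0$ for some

$$k\le N(N^2+N+1)\le2N^3=16|\mathcal S|^3.$$

By (15), $\Lambda_K>0$ at this $(f,\theta)$. □
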